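# THREE LINEAR PROGRAMS WITH NO GOOD COMMON STARTING POINT FOR THE HOMOGENEOUS AND SELF-DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

The homogeneous and self-dual algorithm of Ye, Todd and Mizuno may be started at any well-centered positive pair, and every solvable linear program has a starting point from which one step suffices. We ask what this freedom is worth to methods that follow line segments in a neighborhood of the central path until a prescribed accuracy is reached. We obtain the following results:

• For $n$ a multiple of six and $n^2\le L\le 2^{n/C}$, with $C$ an absolute constant, there are three nondegenerate programs with a common matrix, $n$ variables and bit length $O(L)$ that share no good starting point. From *every* starting point, one of them needs $\sqrt n\,L$ steps in the algorithm's neighborhood to reach accuracy $2^{-CL}$.

• In a wide neighborhood, three is the smallest possible number. There, three such programs force $\Omega(L/\log n)$ steps, while any two nondegenerate programs with $n$ variables share a starting point from which $2n+2$ segments suffice.

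• Any rule that reads the data and chooses starting points improving the worst-case bound by a large enough constant factor can itself be used to solve linear feasibility problems. This takes $2n$ calls of the rule and a number of other arithmetic operations polynomial in $n$ and $\log L$.

**1. Introduction.** Our subject is the pair of linear programs

$$\text{(LP)}\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

$$\text{(LD)}\qquad \text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\ge0,$$

with $A\in R^{m\times n}$. We write $\mathscr E$ for the affine space of pairs $z=(x,s)$, of any signs, that satisfy the equations for some $y$, and $e$ for a vector of ones. (LP) is *solvable* if it has an optimal solution. It is *nondegenerate* if $A$ has full row rank and some basis has positive basic variables and positive reduced costs.

Ye, Todd and Mizuno (1994) embed (LP) and (LD) in a self-dual program (HLP) built around a positive pair $(x^0,s^0)$. Suppose (LP) is solvable and has integer data of bit length at most $t$. From $x^0=s^0=e$, their algorithm then reaches accuracy $2^{-t}$ in $O(\sqrt n\,t)$ iterations. They point out that other centered pairs may be used, and that choosing one amounts to scaling the columns. Can a better choice give a better bound? Three lines of earlier work bear on this question.

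· Lower bounds for feasible methods. Todd and Ye (1996) and Deza, Nematollahi and Terlaky (2008) obtain bounds of order $n^{1/3}$ and nearly $\sqrt n$. Allamigeon, Benchimol, Gaubert and Joswig (2018) obtain a bound exponential in $n$ for data of exponential length, and Allamigeon, Gaubert and Vandame (2022) extend it to all self-concordant barriers. These results concern the central path of (LP) itself. The path of (HLP) changes with the starting point, and for each of their examples some starting point makes it a straight line (Proposition 1).

· Upper bounds that depend on the starting point. Freund (2006) relates the behavior of (HLP) to the size of the solution in norms defined by $(x^0,s^0)$. Skajaa, Andersen and Ye (2013) and Chen, Goulart and Jones (2025) study warm starts. This work shows when particular choices help, but does not limit what other choices might do.

· Bounds independent of $L$. Allamigeon, Dadush, Loho, Natura and Végh (2025) bound iteration counts by the least number of segments needed in a wide neighborhood. Dadush, Koh, Natura, Olver and Végh (2026) note that the effect of the self-dual embedding on this number is unclear, and use a multistage initialization instead.

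Here we prove a lower bound that holds for all starting points at once (Theorem 4). It uses three programs, and in a wide neighborhood two nondegenerate programs never suffice (Theorem 6). We then let arbitrary feasibility problems decide which of the three is being solved, which extends the result to rules that see all the data (Theorem 8). Our lower bounds count the steps needed to reach a given accuracy. They do not exclude an earlier lucky guess of the optimal basis.

The cause of the lower bound is the single homogenizing variable. If the largest component of the starting point lies on the wrong side of the optimal partition, it acts as a big $M$ for all the other variables. A part of the program with small data must then follow its own central path, however well that part was initialized.

**2. The embedding and its trajectories.** A *starting point* consists of $z^0=(x^0,s^0)>0$ and $\kappa^0>0$, together with $\tau^0=\theta^0=1$. (Ye, Todd and Mizuno take $\kappa^0=1$. We allow other values because warm starts use them.) Put

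$$\hat x=x-\theta x^0,\qquad \hat s=s-\theta s^0,\qquad \hat\tau=\tau-\theta,\qquad\hat\kappa=\kappa-\theta\kappa^0 .$$

Let $\mu=(x^Ts+\tau\kappa)/(n+1)$, with initial value $\mu^0$. The program (HLP) minimizes $\theta$ subject to $(x,s,\tau,\kappa)\ge0$ and

$$A\hat x=\hat\tau b,\qquad A^T\hat y+\hat s=\hat\tau c,\qquad \hat\kappa=b^T\hat y-c^T\hat x\qquad\text{for some }\hat y,\tag{1}$$

$$(s^0)^Tx+(x^0)^Ts+\kappa^0\tau+\kappa=(n+1)\mu^0(1+\theta).\tag{2}$$

Equations (1) imply $\hat x^T\hat s+\hat\tau\hat\kappa=0$, and then (2) gives $\mu=\theta\mu^0$. Hence, for $0\le\theta\le1$,

$$\theta\left((s^0)^Tx+(x^0)^Ts\right)\le2(n+1)\mu,\qquad \theta^2(x^0)^Ts^0\le(n+1)\mu.\tag{3}$$

At a feasible point with $\mu>0$, let $\pi=(x_1s_1,\dots,x_ns_n,\tau\kappa)/\mu$. The narrow neighborhood $\mathscr N$ is defined by $\|\pi-e\|\le1/2$, where $\|\cdot\|$ is the Euclidean norm. The wide neighborhood $\mathscr N^-(\eta)$ is defined by $\pi\ge\eta e$.

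A *trajectory* in a neighborhood is a polygonal curve of feasible points with $\theta\le1$ that begins at the starting point and stays in the neighborhood, except that its last point may have $\theta=0$. The directions and lengths of its segments are unrestricted. The predictor and corrector steps of Ye, Todd and Mizuno form a trajectory in $\mathscr N$.

A feasible point is *$\delta$-accurate* if $\tau>0$, $\mu/\tau^2\le\delta$, and $z/\tau$ is within $\delta$ of an optimal pair in the $l_\infty$-norm. For solvable programs with integer data of length $L$ and points of $\mathscr N$, the first stopping test in §4 of Ye, Todd and Mizuno (1994), with tolerances $\delta^22^{-O(L)}$, implies this by Hoffman's (1952) bound.

PROPOSITION 1. *Every solvable program has a starting point with $x_j^0s_j^0=\kappa^0=1$ from which a single segment, with $\pi=e$ along it, leads to an optimal solution.*

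PROOF. Take a strictly complementary optimal pair $(x^*,s^*)$. Set $x_j^0=x_j^*$ where $x_j^*>0$, and $s_j^0=s_j^*$ where $s_j^*>0$. Let the remaining components be the reciprocals of their partners. On the segment to $(x,s,\tau,\kappa,\theta)=(x^*,s^*,1,0,0)$, equations (1) and (2) hold and every product equals $\theta$. □

For a nondegenerate program with optimal basis $B$, put $(u_j,v_j)=(x_j,s_j)$ for $j\in B$, and $(u_j,v_j)=(s_j,x_j)$ otherwise. The optimal pair has $u^*>0$ and $v^*=0$, and (1) is equivalent to

$$\hat u=\hat\tau u^*+T\hat v,\qquad\hat\kappa=-(u^*)^T\hat v.\tag{4}$$

Here $T$ is the skew-symmetric matrix formed from the simplex tableau of $B$.

**3. A program with a winding central path.** The construction needs one program whose own central path is long. We obtain it by applying the reflections of Ben-Tal and Nemirovski (2001) to a hyperbola; see also Kaibel and Pashkovich (2011). Doubling the number of oscillations at each level follows Allamigeon et al. (2018), and repeating a constraint to increase its weight follows Deza et al. (2008).

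Fix $K\ge2$ and numbers $1=a_0<a_1<\dots<a_k$. The program (W) has nonnegative variables $w_1,\dots,w_K$ and $p_l,q_l$ for $1\le l\le k$. It minimizes $p_k-q_k$ subject to

$$\alpha_0=\beta_0=w_1=\dots=w_K,\qquad\alpha_k=1,$$

$$p_l+q_l=a_l\alpha_{l-1}-\beta_{l-1},\qquad\alpha_l=\alpha_{l-1}-p_l/a_l,\qquad\beta_l=\beta_{l-1}+p_l.\tag{5}$$

The auxiliary variables $\alpha_l,\beta_l$ are free, and we eliminate them. With $p_0=q_0=0$ we have

$$\beta_l-a_l\alpha_l=p_l-q_l,\qquad a_{l+1}\alpha_l-\beta_l=p_{l+1}+q_{l+1}.$$

These equations, with (5) for $l=k$, express each auxiliary variable through the $p$'s and $q$'s of two consecutive levels. Substituting and discarding dependent rows puts (W) in the standard form

$$\text{minimize } c_W^Tx\quad\text{subject to } Hx=b_W,\ x\ge0,$$

with $d=K+2k$ variables. Each row, and each column of a $p_l$ or $q_l$, has $O(1)$ nonzeros. Each $a_l$ enters $O(1)$ rows, and $b_W$ has one nonzero component.

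LEMMA 2. *Let $R\ge1$. Suppose that $g_l=a_l/a_{l-1}^2>1$ and $(g_l-1)^2/g_l\ge2(R+3)/K$ for all $l$. Then* (W) *is nondegenerate, and its optimal basis consists of $w$ and $q$. Moreover, it has central pairs with parameters $\mu_1<\dots<\mu_{2^k}$ in $[2/K,a_k^2]$ such that*

(i) *all their components are at most $a_k^2$;*

(ii) *at each of them, one of $p_1,q_1$ exceeds $R$ times the other;*

(iii) *along the sequence, $p_1-q_1$ changes sign $2^{k-1}$ times.*

PROOF. The vector $p$ determines all other variables, and $p=0$ gives $w=e$ and $q_l=a_l-1>0$. The objective equals $\beta_k-a_k=1-a_k+\sum_l(1+1/a_l)p_l$. This proves the first assertion.

From (5), $\alpha_l\beta_l=\alpha_{l-1}\beta_{l-1}+p_lq_l/a_l$. Thus the homogeneous equations imply

$$\alpha_k\beta_k=\frac1K\sum_jw_j^2+\sum_l\frac{p_lq_l}{a_l}.$$

Polarize this identity at two solutions $x,\bar x$ of $Hx=b_W$. The result is

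$$\beta_k+\bar\beta_k=\frac2K\sum_j\bar w_jw_j+\sum_l\frac{\bar q_lp_l+\bar p_lq_l}{a_l}.$$

The coefficients on the right therefore form a dual slack vector. In particular, a positive solution with $p_lq_l/a_l=2w_1^2/K$ for all $l$ is central, with parameter $2w_1^2/K$.

We construct such solutions with $w=e$ and afterwards divide by $\alpha_k$. Suppose that

$$1/a_{l-1}\le\alpha_{l-1}\le1\le\beta_{l-1}\le a_{l-1},$$

as is true for $l=1$. Then (5) prescribes a sum $p_l+q_l\ge a_{l-1}(g_l-1)$, and we prescribe the product $p_lq_l=2a_l/K$. By hypothesis, $(p_l+q_l)^2\ge(R+3)p_lq_l$. So there are two positive choices, one with $p_l<q_l$ and one with $p_l>q_l$, and in both the ratio exceeds $R$. Since $a_l\alpha_l=\beta_{l-1}+q_l$ and $\beta_l=a_l\alpha_{l-1}-q_l$, the displayed bounds hold at level $l$. We obtain $2^k$ central pairs satisfying (i) and (ii), with parameters $2/(K\alpha_k^2)$ in the stated interval.

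It remains to order them. The product $\alpha_l\beta_l=m_l:=1+2l/K$ does not depend on the choices, so the parameter increases with $\beta_k$. By (5),

$$\beta_l+a_lm_l/\beta_l=\beta_{l-1}+a_lm_{l-1}/\beta_{l-1}.$$

The right side decreases in $\beta_{l-1}$, because $\beta_{l-1}<a_l\alpha_{l-1}$. The left side decreases in $\beta_l$ for $\beta_l^2<a_lm_l$, which is the case $p_l<q_l$, and increases beyond that point. Hence the list of choices ordered by $\beta_l$ consists of the previous list, extended by $p_l<q_l$, followed by its reversal, extended by $p_l>q_l$. There is one sign change of $p_1-q_1$ at level 1, and each further level doubles the number. □

We shall meet (W) only approximately, so we need a comparison that tolerates infeasibility.

LEMMA 3. *Let $(\bar x,\bar s)$ be central with parameter $\mu$ for a program with at most $N$ variables. Let $(x,s)>0$, and suppose that the pair with components $x_j-\bar x_j\xi_j$ and $s_j-\bar s_j\xi'_j$ lies in $\mathscr E$, where $\|\xi\|_1+\|\xi'\|_1\le1/20$. Put $\pi_j=x_js_j/\mu$. Then the ratios $r_j=x_j/\bar x_j$ differ from one another by a factor of at most*

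(a) $27$, *if $\|\pi-e\|\le1/2$;*

(b) $9N^2/\eta$, *if $\pi\ge\eta e$ and $e^T\pi\le N$.*

PROOF. Let $r'_j=s_j/\bar s_j$, so that $r_jr'_j=\pi_j$. Let $\rho$ be the largest of $1$ and all $r_j,r_j'$. Orthogonality gives $(r-e-\xi)^T(r'-e-\xi')=0$, whence

$$\sum_j(r_j+r_j'-1-\pi_j)\le\rho/20+1/400.\tag{6}$$

In case (b) this yields $\rho\le3N$, and so $\eta/(3N)\le r_j\le3N$.

In case (a), the left side of (6) equals $\sum_j(\sqrt{r_j}-\sqrt{r'_j})^2-\sum_j(\sqrt{\pi_j}-1)^2$, and the last sum is at most $0.086$. Let $\Delta=\max_j|\sqrt{r_j}-\sqrt{r_j'}|$. Both square roots are within $\Delta$ of $\pi_j^{1/4}\in[0.84,1.11]$, so $\rho\le2\Delta^2+2.47$. Now (6) gives $0.9\Delta^2\le0.212$. Thus $\Delta<1/2$ and $1/9\le r_j\le3$. □

**4. Three programs with no good common starting point.** Let $C$ be a sufficiently large absolute constant. Let $n$ be a multiple of six, and let $n^2\le L\le2^{n/C}$. We treat two cases together:

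(a) the neighborhood is $\mathscr N$, and $I=\sqrt n\,L$;

(b) the neighborhood is $\mathscr N^-(\eta)$ with $2^{-L}\le\eta\le1$, and $I=L/\log_2(n/\eta)$.

THEOREM 4. *In either case there are three nondegenerate programs $(A,b^i,c^i)$, $i=1,2,3$, with $n$ variables and integer data of bit length at most $CL$, that have the following property. For every starting point there is an index $i$ such that every trajectory for program $i$ that ends at a $2^{-CL}$-accurate point has at least $I$ segments.*

We first describe the programs, using rational data. Put $N=10n$. This bounds the number of complementary products in (HLP), both here and in §6.

*Parameters of* (W). Let $k\ge1$ be least with $2^{k-1}\ge I$. Put $d=n/6$ and $K=d-2k$. Since $C$ is large, $K\ge n/12\ge256$.

In case (a), take $R=27$ and the integer $r$ with $8/\sqrt K\le2^{-r}<16/\sqrt K$. Let

$$a_l=\frac1{1-(2^l-1)2^{-r}}\quad(l<r),\qquad a_l=2^{\,2^{l-r+2}-1}\quad(l\ge r).$$

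Then $g_l\ge1/(1-2^{-r})$, so $(g_l-1)^2/g_l\ge2^{-2r}\ge64/K$.

In case (b), take $R=9N^2/\eta$ and $a_l=g^{2^l-1}$, where $g=\lceil R\rceil+5$.

In both cases Lemma 2 applies. The bit lengths of the $a_l$ sum to $O(L)$, so (W) has bit length $O(L)$.

*Blocks.* Write $H=(H_1\ H_2)$, where $H_1$ holds the columns of $w$ and $q$. As in the big $M$ extension of Vavasis and Ye (1996), we give each variable a companion. A block has variables $(x,x')\in R^d\times R^d$ and matrix $(G\ \,G')$, where

$$G=\begin{pmatrix}H_1&H_2\\0&\mathrm{Id}\end{pmatrix},\qquad G'=\begin{pmatrix}-H_1&0\\0&\mathrm{Id}\end{pmatrix}.$$

Both $G$ and $G'$ are nonsingular. Within a block, subscripts 1 and 2 on vectors refer to this partition of the columns. We use three types of data, where $(x_W,s_W)$ is the optimal pair of (W) and $\varepsilon>0$ is small.

| Type | Right-hand side | Costs of $x$; $x'$ | Optimal $x$; $x'$ | Optimal $s$; $s'$ |
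|---|---|---|---|---|
| I | $Ge$ | $0$; $e$ | $e$; $0$ | $0$; $e$ |
| II | $2G'e$ | $2e$; $0$ | $0$; $2e$ | $2e$; $0$ |
| W | $(\varepsilon b_W,e)$ | $\varepsilon c_W$; $(e,0)$ | $\varepsilon x_W$; $(0,e)$ | $\varepsilon s_W$; $(e+\varepsilon (c_W)_1,0)$ |

Each type is nondegenerate. Let $A$ be the direct sum of three blocks, and give programs 1, 2 and 3 the types

$$(\mathrm W,\mathrm I,\mathrm{II}),\qquad(\mathrm{II},\mathrm W,\mathrm I),\qquad(\mathrm I,\mathrm{II},\mathrm W).$$

Every block takes every type once. Hence *each of the $2n$ components of $z$ has optimal value at least 1 in some program.*

We write $\mathscr E_i$ for the affine space of program $i$. Call $p_1+p_1'$ the *primal gauge* of a block, and call the sum of the dual slacks of $w_1$ and $w_1'$ its *dual gauge*. On $\mathscr E_i$, both gauges equal 2 in the block of type II and 1 in the other two blocks.

*Scales.* Choose an integer $\Lambda=2^{O(L)}$, with $\Lambda\ge100N$, that bounds the following quantities:

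· the number $a_k^2$;

· the positive components of $(x_W,s_W)$ and their reciprocals;

· the norm $\|T\|_\infty$ in (4), for every basis of $A$.

This is possible by Cramer's rule, and $A$ does not involve $\varepsilon$. Set $\varepsilon=\Lambda^{-6}$. The positive components of the three optimal pairs then lie in $[\varepsilon/\Lambda,2]$, and all $\mu_j$ lie in $[1/\Lambda,\Lambda]$.

LEMMA 5. *Let $z^*$ be the optimal pair of program $i$. Suppose that $z=(x,s)>0$ and $0<\mu\le\Lambda\varepsilon^2$ satisfy*

$$x^Ts\le N\mu,\qquad\operatorname{dist}_\infty(z,\mathscr E_i)\le\Lambda\mu,\qquad\|z-z^*\|_\infty\le1/16.$$

(i) *Then $\|z-z^*\|_\infty\le1/\Lambda$.*

(ii) *Suppose also that $\mu=\varepsilon^2\mu_j$, and that the products divided by $\mu$ satisfy the condition defining the neighborhood. Then $p_1-q_1$, in the block of type* W, *has the same sign as at the $j$th central pair of Lemma 2.*

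PROOF. Take $\hat z\in\mathscr E_i$ within $\Lambda\mu$ of $z$, and use the notation of (4) with $\hat\tau=1$. Since $\|z\|_\infty\le3$ and $\Lambda\mu\le1$,

$$(u^*)^T\hat v=\hat u^T\hat v\le N\mu+7n\Lambda\mu.$$

Hence $(u^*)^Tv\le N\Lambda\mu$, which gives $\|v\|_\infty\le\Lambda^4\varepsilon/100$. As $\hat u-u^*=T\hat v$, we conclude that $\|z-z^*\|_\infty\le\Lambda^5\varepsilon=1/\Lambda$.

For (ii), restrict attention to the block of type W. The components of $s_1'$ and $x_2'$ are at least $1/2$, so those of $x_1'$ and $s_2'$ are at most $2N\mu\le\Lambda\mu$. The equations of the block show that

$$\frac1\varepsilon\left(\hat x-(\hat x_1',0),\ \hat s-(0,\hat s_2')\right)$$

lies in the affine space of (W). It differs from $(x,s)/\varepsilon$ by at most $3\Lambda\varepsilon\mu_j$ in each component. Each component of the $j$th central pair is at least $\mu_j/\Lambda$, because its partner is at most $\Lambda$. The relative errors therefore sum to at most $6d\Lambda^2\varepsilon<1/20$. Lemma 3 and Lemma 2(ii) now give the sign. □

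PROOF OF THEOREM 4. Let $M$ be a largest component of $z^0$. Choose $i$ so that the *partner* of this component ($s_j$ for $x_j$, and $x_j$ for $s_j$) has value at least 1 in the optimal pair $z^*$ of program $i$. Consider a trajectory for this program that ends at a $\delta$-accurate point, where $\delta=\varepsilon^3$.

Wherever $\tau>\theta$, define

$$\tilde z=\frac z{\tau-\theta},\qquad\nu=\frac\theta{\tau-\theta},\qquad\tilde\mu=\frac\mu{(\tau-\theta)^2}.$$

By (1), $\tilde z-\nu z^0\in\mathscr E_i$. Call a point *locked* if

$$\tau>\theta,\qquad\tilde\mu\le\Lambda\varepsilon^2,\qquad\|\tilde z-z^*\|_\infty\le1/16.\tag{7}$$

At a locked point the partner component of $\tilde z$ is at least $1/2$. Thus (3) gives

$$\nu M\le4N\tilde\mu,\qquad\text{and so}\qquad\operatorname{dist}_\infty(\tilde z,\mathscr E_i)\le\Lambda\tilde\mu.\tag{8}$$

The last bound no longer involves the starting point. It shows that Lemma 5 applies to $(\tilde z,\tilde\mu)$ at every locked point with $\theta>0$.

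We next check that the last point is locked. There the partner component of $z/\tau$ is at least $1/2$, so (3) gives $\theta M/\tau\le4N\delta\le\Lambda\delta$. The three primal gauges of $x-\theta x^0$ sum to $4(\tau-\theta)$, while those of $x/\tau$ sum to within $6\delta$ of 4. It follows that $\theta/\tau\le2\Lambda\delta$. Therefore

$$\|\tilde z-z^*\|_\infty\le13\Lambda\delta<1/16,\qquad\tilde\mu\le2\delta<\varepsilon^2/\Lambda.$$

The first point is not locked, since there $\tau=\theta$. Locked points satisfy $(\tau-\theta)^2\ge\mu/(\Lambda\varepsilon^2)$, so they form a closed subset of the trajectory. Consider the longest final part of the trajectory that consists of locked points. At its beginning, the third inequality in (7) is strict, by Lemma 5(i) or by the estimate just made. By maximality, the second inequality must hold there with equality.

Along this part, then, $\tilde\mu$ passes continuously from $\Lambda\varepsilon^2$ to below $\varepsilon^2/\Lambda$. It reaches the values $\varepsilon^2\mu_j$ for the first time in decreasing order. By Lemmas 5(ii) and 2(iii), the function $p_1-q_1$ changes sign at least $2^{k-1}$ times on the trajectory. This function is affine on each segment, so there are at least $2^{k-1}\ge I$ segments.

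Finally, we make the data integral. Multiply the columns and costs of $p_k$ and $q_k$ in every block by $1/\varepsilon$, and then clear denominators row by row. Only $O(1)$ entries involve $\varepsilon$, so the bit length stays $O(L)$. These scalings carry starting points to starting points and trajectories to trajectories, and they preserve all products. A point that is $\varepsilon^4$-accurate after scaling is $\varepsilon^3$-accurate before it, and $\varepsilon^4\ge2^{-CL}$ for large $C$. □

**5. A common starting point for two programs.** One might expect two programs with complementary optimal bases to be enough, since a starting point that favors one basis opposes the other. In fact a starting point can be wrong in every coordinate and still be good, provided that its errors are suitably balanced.

THEOREM 6. *Let $\eta=2^{-16}n^{-6}$. Any two nondegenerate programs with $n$ variables and real data have a common starting point, with $x_j^0s_j^0=\kappa^0=1$, from which each has a trajectory in $\mathscr N^-(\eta)$ that reaches its optimal solution in at most $2n+2$ segments.*

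For this $\eta$, Theorem 4 gives three programs that force $\Omega(L/\log n)$ segments, which can be $2^{\Omega(n)}$. The use of singular values below is related to the treatment of polarized segments by Allamigeon et al. (2025).

PROOF. Let $D$ be the set of indices that belong to exactly one of the two optimal bases. For a large number $M$, put $M_j=M^2$ for $j\notin D$. For $j\in D$, put $M_j=M/u_j^*$, with $u^*$ taken from the second program. Let $x_j^0=M_j$ if $j$ is basic in the first program, and $x_j^0=1/M_j$ otherwise.

Fix one of the programs. If it is the first, replace $D$ by the empty set from now on. Let $J$ be the complement of $D$. Scale the columns so that the starting point becomes $e$. This multiplies $u_j^*$ by $v_j^0$, and $T_{jl}$ by $v_j^0v_l^0$, where $v_j^0=M_j$ on $D$ and $v_j^0=1/M_j$ on $J$. Afterwards $u_D^*=Me$. Put $f_0=1/\|u_D^*\|$, or $f_0=1$ if $D$ is empty. For large $M$ we have $f_0\le1$, and every $j\in J$ satisfies

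$$u_j^*\le1,\qquad|T_{jl}|\le1/n\quad(l\in D),\qquad|T_{jl}|\le f_0u_j^*/n\quad(l\in J).\tag{9}$$

*A model curve.* For $0\le\theta\le1$, let $r=(\mathrm{Id}+\theta T_{DD})^{-1}u_D^*$ and $\phi=\|r\|$. By skew-symmetry,

$$(u_D^*)^Tr=\phi^2=\sum_{l=1}^{|D|}\frac{\omega_l^2}{1+\theta^2\sigma_l^2}.$$

Here the $\sigma_l$ are the singular values of $T_{DD}$, and the $\omega_l$ are the coordinates of $u_D^*$ in a corresponding orthonormal basis. Put $\psi=\max_l|\omega_l|/\max\{1,\theta\sigma_l\}$. Let $f$ and $\bar f$ be the points of $[\theta,1]$ nearest to $1/\psi$ and $1/\phi$, with $f=\bar f=1$ if $D$ is empty. Then

$$f\ge f_0,\qquad f/\sqrt n\le\bar f\le\sqrt2\,f.$$

Define $\bar z(\theta)=(\bar u,\bar v,\bar\tau,\bar\kappa)$ by

$$\bar u_j=1\ \ (j\in D),\qquad\bar u_j=\max\{\theta,fu_j^*\}\ \ (j\in J),\qquad\bar\tau=f,$$

together with $\bar v_j=\theta/\bar u_j$ and $\bar\kappa=\theta/f$. All components lie in $[\theta,1]$.

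The function $f$ is nondecreasing and $f/\theta$ is nonincreasing. The graph of $f$ lies on $|D|+1$ horizontal lines and $|D|+1$ lines through the origin, and by monotonicity it meets each line in a connected set. Each $j\in J$ adds at most one breakpoint. So $[0,1]$ splits into at most $2n+2$ intervals on which every component of $\bar z$ is constant or proportional to $\theta$.

*Points near the model.* A solution of (4) is determined by $(\hat\tau,\hat v)$. For $0<\theta<1$ we define three solutions.

· $z^1$ has $\hat\tau=f_0$ and $\hat v=0$. It satisfies $0\le z^1\le\bar z$ and $\hat u_D\ge e/\sqrt n$, and its components sum to at least 1.

· $z^2$ has $\hat\tau=t:=1/\max\{1,\phi,\theta\phi^2\}$, $\hat v_D=-\theta tr$ and $\hat v_J=0$. Then $\hat u_D=tr$ has norm at most 1, and $\hat\kappa=\theta t\phi^2$. By (9), $|\hat u_j-tu_j^*|\le\theta$ for $j\in J$. Checking the ranges $\phi\le1$, $1\le\phi\le1/\theta$ and $\phi\ge1/\theta$ gives $\max\{\theta,t\}=\bar f$ and $\max\{\theta,\hat\kappa\}=\theta/\bar f$.

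· $z^3$ has $\hat\tau=0$, $\hat v_D=0$ and $\hat v_J=\bar v_J$. It satisfies $-n\bar\kappa\le\hat\kappa\le0$ and, by (9), $|\hat u|\le\bar u$.

Let $\gamma=1/(4n)$ and

$$z(\theta)=(u,v,\tau,\kappa)=\theta e+z^1+\gamma z^2+\gamma^3z^3.$$

The estimates above give

$$u_D\ge(n^{-1/2}-\gamma-\gamma^3)e,\qquad u_J\ge(\gamma n^{-1/2}-\gamma^3)\bar u_J,\qquad\tau\ge\gamma n^{-1/2}\bar\tau,$$

$$v_D\ge(1-\gamma)\bar v_D,\qquad v_J\ge\gamma^3\bar v_J,\qquad\kappa\ge(\gamma/\sqrt2-n\gamma^3)\bar\kappa.$$

Each of the four summands is at most $\bar z$. Also, $e^Tz^2\ge-3n$ and $e^Tz^3\ge-2n$. Thus $z(\theta)-\theta e$ solves (4), and

$$\gamma^3\bar z(\theta)\le z(\theta)\le4\bar z(\theta),\qquad e^T(z(\theta)-\theta e)\ge0.\tag{10}$$

The same statements hold for $z(1)=e$. They also hold for $z(0)=z^1$, because $f(0)\le\sqrt nf_0$. Keep the points $z(\theta)$ only at the ends of the intervals, and interpolate linearly. Since $\bar z$ is affine on each interval, the statements remain true throughout. All products then lie in $[\gamma^6\theta,16\theta]$, so each is at least $\eta$ times their mean.

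*Normalization.* Divide $(z,\theta)$ by $\lambda=e^Tz/(n+1)-\theta$. By (10), $\lambda\ge\theta$ and $\lambda>0$. The division enforces (2), preserves (1) and the ratios of products, and maps segments to segments. It fixes the starting point, and the last point has $\theta=0$ and $\tau>0$. □

**6. The cost of computing a starting point.** A rule that sees $b$ and $c$ can tell the three programs of Theorem 4 apart. We now make that task as hard as a feasibility problem.

Keep the setting of §4. For $l=1,2$, let $Q_l$ be a system $F_lu\ge h_l$, $u\ge0$, with real data and at most $n$ rows and columns. Assume that $Q_1$ is feasible whenever $Q_2$ is. Using the rational data of §4, put $\Delta b_l=b^{l+1}-b^l$ and $\Delta c_l=c^{l+1}-c^l$. Consider the following program, in which all variables are nonnegative and $l=1,2$:

$$\begin{array}{lll}\text{(LQ)}&\text{minimize}&(c^1)^Tx+\sum_l(\omega_l-2\Lambda t_l)\\[2pt]&\text{subject to}&Ax-\sum_lt_l\Delta b_l=b^1,\\[2pt]&&F_lu_l-r_l-h_lt_l=0,\qquad t_l+\bar t_l=1,\\[2pt]&&F_l^T\xi_l+\xi_l'=0,\qquad h_l^T\xi_l+\omega_l-\omega_l'-\Delta c_l^Tx=2\Lambda.\end{array}$$

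It has fewer than $N$ variables. Apply the scalings of §4 to $x$ and to the rows of $A$. If the systems $Q_l$ have integer data of length $O(L)$, then so does (LQ).

PROPOSITION 7. (LQ) *is solvable. From any starting point one can compute, with $O(n)$ arithmetic operations and comparisons, an index $i\in\{1,2,3\}$ with the following property. If exactly $i-1$ of the systems $Q_1,Q_2$ are feasible, then every trajectory that ends at a $2^{-CL}$-accurate point has at least $I$ segments.*

PROOF. We again work with the unscaled data. Call $x$ and its dual slack $s$ the *main part* of a primal-dual pair. Let $y$ be the multiplier of the rows of $A$. Let $\sigma_l$ be the dual slack of $\bar t_l$, and $t_l'$ that of $\omega_l'$. The dual slack of $\omega_l$ is then $1-t_l'$, and

$$A^Ty+s=c^1+\sum_lt_l'\Delta c_l.$$

If $u_l'$ is the dual slack of $\xi_l'$, then that of $\xi_l$ is $F_lu_l'-h_lt_l'$. Thus $t$ selects the right-hand side and $t'$ selects the cost.

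Let $t_l^*=1$ if $Q_l$ is feasible, and $t_l^*=0$ otherwise. Let $z^*$ be the optimal pair of program $1+t_1^*+t_2^*$. We have $\Delta b_l=A\,\Delta x_l$, where $\Delta x_l$ is a difference of optimal solutions and $\|\Delta x_l\|_\infty\le2$. Also $\|\Delta c_l\|_\infty\le3$. Hence, on the affine space of (LQ),

$$|\Delta b_l^Ty|\le25n<\Lambda,\qquad|\Delta c_l^Tx|\le9n<\Lambda,\tag{11}$$

provided that the main part has $l_\infty$-norm at most 3 and $\|t'\|_\infty\le5/4$.

We extend $z^*$ to a feasible complementary pair with $t=t'=t^*$. There are two cases for each $l$.

· If $Q_l$ is feasible, let $u_l=u_l'$ solve it. Set $\xi_l$, $\omega_l'$ and the multiplier of the rows of $F_l$ to zero, and take $\sigma_l=2\Lambda-\Delta b_l^Ty$. By (11), both $\sigma_l$ and $\omega_l$ are positive.

· If $Q_l$ is infeasible, set $u_l,u_l',\sigma_l,\omega_l$ to zero. Take $\xi_l$ and that multiplier to be a large multiple of a Farkas vector $\xi\ge0$ with $F_l^T\xi\le0$ and $h_l^T\xi>0$. Then $\omega_l'$ and the dual slack of $t_l$ are positive.

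So (LQ) is solvable. By complementary slackness, every optimal pair has $t=t'=t^*$ and main part $z^*$.

Compute $i$ from the main part of the starting point, as in the proof of Theorem 4, and assume that $i=1+t_1^*+t_2^*$. Repeat that proof with $z$ denoting the main part. The bound $\nu M\le4N\tilde\mu$ at locked points still follows from (3). The argument for the last point is unchanged, since the primal gauges sum to 4 whatever $t$ may be. Only the distance bound in (8) needs a new proof.

At a locked point, subtract $\theta$ times the full starting pair from the full pair, and divide by $\tau-\theta$. The result lies in the affine space of (LQ), and for the rest of the proof plain letters denote its components. By (3), the absolute values of its complementary products sum to at most $4N\tilde\mu$. Its main part is within $1/8$ of $z^*$.

The three primal gauges are $2-t_1$, $1+t_1-t_2$ and $1+t_2$, in some order. The dual gauges are the same expressions in $t'$. Hence $t$ and $t'$ are within $1/4$ of $t^*$, and (11) applies.

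Summing the products of $u_l,r_l,t_l$ with their dual slacks, and then those of $\xi_l,\xi_l',\omega_l'$, gives

$$t_l(\sigma_l-2\Lambda+\Delta b_l^Ty)\qquad\text{and}\qquad t_l'(\omega_l-2\Lambda-\Delta c_l^Tx).$$

The products for $\bar t_l$ and $\omega_l$ are $(1-t_l)\sigma_l$ and $(1-t_l')\omega_l$. All four numbers are at most $4N\tilde\mu$ in absolute value. By (11), one of $|\sigma_l|$ and $|\sigma_l-2\Lambda+\Delta b_l^Ty|$ is at least $\Lambda/2$. So $t_l$ is within $8N\tilde\mu/\Lambda\le\tilde\mu/12$ of 0 or 1, and therefore of $t_l^*$. The same argument applies to $t_l'$.

Now subtract $\sum_l(t_l-t_l^*)\Delta x_l$ from $x$, and $\sum_l(t_l'-t_l^*)\Delta c_l$ from $s$. This moves the main part into $\mathscr E_i$ and changes it by at most $\tilde\mu$. Thus $\operatorname{dist}_\infty(\tilde z,\mathscr E_i)\le(4N+1)\tilde\mu\le\Lambda\tilde\mu$, as required. □

A *starting rule* is any map from the data of solvable programs to starting points. By a *feasibility problem of size $n_0$* we mean a system $Fu=h$, $u\ge0$, with $n_0$ variables and at most $n_0$ equations. To solve it is to find a solution or to report that none exists.

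THEOREM 8. *There is an absolute constant $c_0>0$ for which the following statements hold.*

(i) *Suppose that a starting rule has this property for all sufficiently large $t$: on every solvable program with $n$ variables and integer data of bit length at most $t$, some trajectory in $\mathscr N$ reaches a $2^{-t}$-accurate point in at most $c_0\sqrt n\,t$ segments. Then an integer feasibility problem of size $n_0$ and given bit length $L_0$ can be solved with at most $2n_0$ calls of the rule. The calls are made on programs with $O(n_0+\log L_0)$ variables and bit length $O(L_0+n_0^2)$. The number of other arithmetic operations and comparisons is polynomial in $n_0+\log L_0$.*

(ii) *Suppose instead that, on every solvable program with $n$ variables and real data, every accuracy can be reached from the rule's starting point in $\mathscr N^-(2^{-n})$ with $2^{o(n)}$ segments, uniformly in the data and the accuracy. Then a real feasibility problem of size $n_0$ can be solved with at most $2n_0$ calls on programs with $O(n_0)$ variables, and a number of other operations polynomial in $n_0$.*

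The pruning argument in the proof comes from the theory of membership comparable sets (Beigel, Kummer and Stephan (1995), Ogihara (1995), Agrawal and Arvind (1996)).

PROOF. For (i), use case (a) of §4 with $L=L_0+n^2$. Here $n=O(n_0+\log L_0)$ is chosen large enough that $n\ge5n_0$, that $L\le2^{n/C}$, and that the hypothesis applies. It applies to (LQ) with $t$ a fixed multiple of $L$. If $c_0$ is small enough, it provides a trajectory with fewer than $I$ segments that ends at a $2^{-CL}$-accurate point.

For (ii), use case (b) with a large $n=O(n_0)$, $n\ge5n_0$, and with $L=\lfloor2^{n/C}\rfloor$ and $\eta=2^{-10n}$. Then $I=2^{\Omega(n)}$, and the same conclusion holds.

In both cases repeated squaring constructs the data of §4 in a number of operations polynomial in $n$. By Proposition 7, one call of the rule yields a number $i-1\in\{0,1,2\}$ that is *not* the number of feasible systems among $Q_1,Q_2$.

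For a binary string $a$ of length at most $n_0$, let $Q(a)$ be the given system with column $j$ deleted whenever $a_j=1$. Suppose the given system is feasible. Let $a^*$ be the lexicographically largest string of length $n_0$ for which $Q(a^*)$ is feasible. Each prefix of $a^*$ is the largest feasible string of its length.

Given three strings $a>a'>a''$ of equal length, let $Q_2$ be $Q(a)$. Let $Q_1$ be

$$F_au=\lambda h,\qquad F_{a'}u'=\lambda'h,\qquad\lambda+\lambda'\ge1,\qquad u,u',\lambda,\lambda'\ge0,$$

where $F_a$ is the matrix of $Q(a)$, and equations are written as pairs of inequalities. This system is feasible exactly when $Q(a)$ or $Q(a')$ is. If the prefix of $a^*$ is $a$, $a'$ or $a''$, then the number of feasible systems is 2, 1 or 0, respectively. So one call lets us discard one of the three strings without ever discarding that prefix.

Start from the empty string. At each stage extend the surviving strings by 0 and by 1, and use at most two calls to cut the list back to two. After $n_0$ stages the list contains $a^*$. The columns kept by $a^*$ form a minimal feasible set, so they are linearly independent, and Gaussian elimination finds the solution. If neither final string yields a nonnegative solution in this way, the system is infeasible. □

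Proposition 7 also has an unconditional consequence for rules, such as equilibration, that look only at magnitudes.

COROLLARY 9. *In the setting of Theorem 4, there are three solvable programs with fewer than $10n$ variables and integer data of length $O(L)$ that differ only in the signs of four entries and have the following property. For any starting rule, possibly randomized, that depends only on the absolute values of the data, one of them requires at least $I$ segments to reach accuracy $2^{-CL}$, with probability at least $1/3$.*

PROOF. Let $Q_l$ be the scalar system $-u\ge h_l$, $u\ge0$, with $(h_1,h_2)$ equal to $(1,1)$, $(-1,1)$ or $(-1,-1)$. The index in Proposition 7 has the same distribution for all three programs, and one of its values has probability at least $1/3$. □

**7. Further discussion.** In the range $n^2\le L\le2^{n/C}$, Theorem 4 shows that the default choice $x^0=s^0=e$ is optimal in the worst case, up to a constant factor, among all choices that depend only on $A$. This holds for every method that moves along segments in $\mathscr N$ to accuracy $2^{-CL}$. Because the proof counts sign changes, it also covers polynomial arcs of degree $r$, with the bound divided by $r$.

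For rules that see all the data, Proposition 1 leaves only the cost of the rule in question. A rule satisfying Theorem 8(ii) with polynomially many arithmetic operations would answer Smale's (1998) ninth problem affirmatively. The converse also holds. A strictly complementary pair can be obtained from one feasibility problem, namely the homogenized optimality conditions with $\tau\ge1$ and $x+s\ge e$, and Proposition 1 then applies. Thus, in the real number model, either some polynomial rule reduces every solvable program to one step, or no polynomial rule achieves $2^{o(n)}$ steps.

We have not treated methods that leave the neighborhood or restart from new points. Nor do we bound the first iteration at which the least-squares termination step of Ye, Todd and Mizuno happens to succeed. Finally, Theorem 6 relies on nondegeneracy, and we do not know whether two degenerate programs can lack a good common starting point.

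**References**

Agrawal, M. and Arvind, V. (1996). Quasi-Linear Truth-Table Reductions to P-Selective Sets. *Theoret. Comput. Sci.* **158** 361–370.

Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM J. Appl. Algebra Geom.* **2** 140–178.

Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L. A. (2025). Interior Point Methods Are Not Worse than Simplex. *SIAM J. Comput.*; arXiv:2206.08810.

Allamigeon, X., Gaubert, S. and Vandame, N. (2022). No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial. *Proc. 54th ACM Symposium on Theory of Computing*; arXiv:2201.02186.

Beigel, R., Kummer, M. and Stephan, F. (1995). Approximable Sets. *Inform. and Comput.* **120** 304–314.

Ben-Tal, A. and Nemirovski, A. (2001). On Polyhedral Approximations of the Second-Order Cone. *Math. Oper. Res.* **26** 193–205.

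Chen, Y., Goulart, P. and Jones, C. (2025). A Warmstarting Technique for General Conic Optimization in Interior Point Methods. arXiv:2512.00693.

Dadush, D., Koh, Z. K., Natura, B., Olver, N. and Végh, L. A. (2026). Solving Classes of Linear Programs with Strongly Polynomial Straight Line Complexity in Strongly Polynomial Time. arXiv:2610.26073.

Deza, A., Nematollahi, E. and Terlaky, T. (2008). How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds. *Math. Programming* **113** 1–14.

Freund, R. M. (2006). On the Behavior of the Homogeneous Self-Dual Model for Conic Convex Optimization. *Math. Programming* **106** 527–545.

Hoffman, A. J. (1952). On Approximate Solutions of Systems of Linear Inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

Kaibel, V. and Pashkovich, K. (2011). Constructing Extended Formulations from Reflection Relations. *Proc. 15th Conference on Integer Programming and Combinatorial Optimization*.

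Ogihara, M. (1995). Polynomial-Time Membership Comparable Sets. *SIAM J. Comput.* **24** 1068–1081.

Skajaa, A., Andersen, E. D. and Ye, Y. (2013). Warmstarting the Homogeneous and Self-Dual Interior Point Method for Linear and Conic Quadratic Problems. *Math. Programming Comput.* **5** 1–25.

Smale, S. (1998). Mathematical Problems for the Next Century. *Math. Intelligencer* **20**(2) 7–15.

Todd, M. J. and Ye, Y. (1996). A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms. *Ann. Oper. Res.* **62** 233–252.

Vavasis, S. A. and Ye, Y. (1996). A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix. *Math. Programming* **74** 79–120.

Ye, Y., Todd, M. J. and Mizuno, S. (1994). An $O(\sqrt n\,L)$-Iteration Homogeneous and Self-Dual Linear Programming Algorithm. *Math. Oper. Res.* **19** 53–67.
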